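# ONE SEMINORM SUFFICES: A SHORT CONVERGENCE PROOF FOR ADAPTIVE FIRST/SECOND-ORDER GRADIENT TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient tracking lets a network minimize an average of local objectives without a coordinator. The main theorem of the TTA-GT paper states that it converges linearly, with rate $\rho=1-m\theta_-/8$, when every node picks its own direction subject to an alignment condition and a length condition. The original proof derives three coupled error recursions and verifies a weighted $3\times3$ system. We give a proof in four short steps. One triangle inequality replaces the consensus and tracking recursions, and the optimization error never enters the network estimate. Under the original hypotheses, and for the original Lyapunov function, we obtain the better contraction factor $1-m\theta_-/4\le\rho^2$. Five of the six original smallness conditions are not needed.

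## 1 INTRODUCTION

In decentralized training, each node keeps its own model and communicates only with its neighbors. Gradient tracking gives each node a second variable that estimates the global gradient (Nedić et al., 2017; Qu & Li, 2018). TTA-GT (Anonymous, 2026), which we call the source paper, lets a node turn this estimate into either a first-order or a damped second-order step, according to the predicted time to accuracy. Its Theorem 1 shows that linear convergence survives any such switching.

The difficulty is that the average step is no longer a multiple of the average gradient. The source paper responds by expressing every estimate through the true gradient at the average model. This takes a long chain of inequalities. It also makes each of the optimization, consensus and tracking errors depend on the other two.

In this paper, we prove the theorem without that coupled system. First, we measure progress by the inner product of the step with the tracker, which the direction conditions control directly. We then treat the model and the tracker as one vector and bound its disagreement in one seminorm. Strong convexity is used only at the end. The theorem is stated in Section 5, and Appendices A and B contain its entire proof.

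## 2 RELATED WORK

**Coupled error systems.** Qu & Li (2018) prove linear convergence through the spectral radius of a $3\times3$ matrix, and Nedić et al. (2017) use a small-gain theorem. Zhang et al. (2022) treat quasi-Newton directions with bounded eigenvalues. The source paper follows the matrix approach, and its proof is the only one we know of the theorem with its stated rate and parameter range. Our proof uses neither a matrix recursion nor a small-gain theorem.

**Descent measured by the step.** Setting an inexact descent inequality against network errors driven by the step length is an established technique (Sun et al., 2019), and we borrow it. Two analyses are closest to ours. Wu & Wang (2025) impose the same angle and length conditions, relative to the unmixed tracker, and our inequality (11) is a variant of their Lemma 2.3. Their Theorem 2.4 combines three recursions to get a nonconvex stationarity bound, under a step-size restriction that depends on the number of nodes. Chen et al. (2024) reach a decrease inequality of the same form as our (13) for proximal steps with a common step size. They derive the consensus and tracking recursions separately and then merge them, and their Theorem 1 requires a mixing constant below $1/\sqrt5$. We derive neither recursion, and we allow every mixing constant below one.

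**Joint disagreement measures.** Alghunaim & Yuan (2022) and Alghunaim (2026) also control both disagreements by one quantity, after a change of variables. Their methods use a common scalar step size, so the average model takes an inexact gradient step. This fails for node-dependent directions. Our seminorm acts on the original variables and needs no formula for the direction.

## 3 PROBLEM SETUP

### 3.1 Gradient Tracking Model

There are $n$ nodes, and the objective is $F=\frac1n\sum_i f_i$ on $\mathbb R^p$. For a stacked vector $x=(x_1,\dots,x_n)$, let $g(x)=(\nabla f_i(x_i))_{i=1}^n$. Given a mixing matrix $W$ and $\mathcal W=W\otimes I_p$, the iteration is

$$x^{t+1}=\mathcal Wx^t-d^t,\qquad s^{t+1}=\mathcal Ws^t+g(x^{t+1})-g(x^t),\qquad s^0=g(x^0).\tag{1}$$

Write $\tilde s^t=\mathcal Ws^t$. In TTA-GT, $d_i^t$ is a positive multiple of $\tilde s_i^t$ or of $(\nabla^2f_i(x_i^t)+\mu I)^{-1}\tilde s_i^t$. Like the source paper, we allow any directions that satisfy Assumption 3 below.

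### 3.2 Averages and Error Metric

Stacked vectors carry the **averaged** inner product $\langle u,v\rangle=\frac1n\sum_i\langle u_i,v_i\rangle$. We identify a vector of $\mathbb R^p$ with the stack of its $n$ copies, which has the same norm. Let $\bar u=\frac1n\sum_iu_i$ be the mean of $u$, and let $\hat u=u-\bar u$ be its deviation. Then $\|u\|^2=\|\bar u\|^2+\|\hat u\|^2$.

With $x^\star$ the minimizer of $F$, the errors used in the source paper are

$$A_t=F(\bar x^t)-F(x^\star),\qquad B_t=n\|\hat x^t\|^2,\qquad D_t=n\|\hat s^t\|^2.$$

Its Lyapunov function is $V_t=A_t+\lambda_BB_t+\lambda_DD_t$, with weights $\lambda_B,\lambda_D>0$.

## 4 METHOD: ONE SEMINORM

Put $a=n\lambda_B$ and $b=n\lambda_D$, and define a seminorm on pairs of stacked vectors by

$$E(u,v)=\big(a\|\hat u\|^2+b\|\hat v\|^2\big)^{1/2}.$$

Then $V_t=A_t+E(x^t,s^t)^2$. Dropping the index $t$ and marking the next round by $+$, we split a round of (1) into three parts:

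$$(x^+,s^+)=(\mathcal Wx,\mathcal Ws)+\big(0,\;g(\mathcal Wx)-g(x)\big)+\big(-d,\;g(\mathcal Wx-d)-g(\mathcal Wx)\big).\tag{2}$$

The first part is pure mixing, which contracts $E$. The second is the change of gradient caused by mixing, which costs at most half of that contraction. The third is bounded by a multiple of the step length, and the decrease of $F$ pays for it.

## 5 CONVERGENCE ANALYSIS

We use the three assumptions of the source paper, except that $W$ need not be symmetric.

**Assumption 1 (Objectives).** *For all $i$ and $y$, $m_iI\preceq\nabla^2f_i(y)\preceq\ell_iI$, where $m_i>0$.*

Set $m=\frac1n\sum_im_i$, $L_F=\frac1n\sum_i\ell_i$ and $\ell=\max_i\ell_i$, so that $m\le L_F\le\ell$. The map $g$ is $\ell$-Lipschitz, and Taylor's theorem gives

$$\tfrac m2\|z-y\|^2\le F(z)-F(y)-\langle\nabla F(y),z-y\rangle\le\tfrac\ell2\|z-y\|^2.\tag{3}$$

Minimizing the resulting lower bound on $F(z)$ over $z$ gives the inequality of Polyak (1963),

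$$2m\big(F(y)-F(x^\star)\big)\le\|\nabla F(y)\|^2.\tag{4}$$

**Assumption 2 (Mixing).** *$W$ is doubly stochastic and $\sigma:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$.*

Thus $\mathcal Wu$ has mean $\bar u$ and deviation $\mathcal W\hat u$, and $\|\mathcal W\hat u\|\le\sigma\|\hat u\|$. Set $\delta=1-\sigma$.

**Assumption 3 (Directions).** *For some $0<\theta_-\le\theta_+$ and all $i,t$,*

$$\langle d_i^t,\tilde s_i^t\rangle\ge\theta_-\|\tilde s_i^t\|^2,\qquad\|d_i^t\|\le\theta_+\|\tilde s_i^t\|.$$

Set $\tau=\theta_+^2/\theta_-\ge\theta_-$. Our measure of progress is $P_t=\langle d^t,\tilde s^t\rangle$. Averaging Assumption 3 over the nodes gives

$$\theta_-\|\tilde s^t\|^2\le P_t,\qquad\|d^t\|^2\le\tau P_t.\tag{5}$$

**Theorem 1 (Linear convergence).** *Let Assumptions 1–3 hold, together with the source paper's parameter conditions (S1)–(S3), or only their consequences (C1)–(C3), both listed in Appendix A. Let $\rho=1-m\theta_-/8$. Then $\rho\in(0,1)$ and, for all $t\ge0$,*

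$$V_{t+1}\le\Big(1-\frac{m\theta_-}4\Big)V_t\le\rho^2V_t.\tag{6}$$

*In particular, $A_t$, $\lambda_BB_t$ and $\lambda_DD_t$ are at most $\rho^{2t}V_0$, and*

$$\|x^t-x^\star\|\le\rho^t\sqrt{\max\{2/m,\,1/a\}\,V_0}.\tag{7}$$

The source paper proves $V_{t+1}\le\rho V_t$. Theorem 1 therefore contains its result, for every admissible choice of weights and with the same initial constant. By (7), the rate $\rho$ holds for the distance itself as well as for its square.

The weights can also be removed from the hypotheses.

**Corollary 1 (One condition).** *Under Assumptions 1–3, if*

$$\frac{\ell\,\theta_+^2}{\theta_-}\le\frac{(1-\sigma)^2}{24},$$

*then (6) and (7) hold with $a=32\ell^2\tau/\delta^3$ and $b=2\tau/\delta$.*

Three parts of the original argument have been removed. Using $P_t$ makes its direction estimates (Appendix G.2 there) unnecessary. Identity (2) replaces its separate consensus and tracking recursions (G.3). Since $A_t$ does not enter our network estimate, adding two inequalities replaces its matrix recursion and three contraction checks (G.4–G.5).

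## 6 CONCLUSIONS

Linear convergence under adaptive direction selection follows from one descent inequality and one triangle inequality for the joint state. The argument covers the full parameter range of the source paper and doubles the guaranteed relative decrease per round. Like the original theorem, it counts rounds and makes no claim about wall-clock time.

## REFERENCES

Sulaiman A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis, 2026. arXiv:2608.16271.

Sulaiman A. Alghunaim and Kun Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Transactions on Signal Processing*, 70, 2022. arXiv:2110.09993.

Anonymous. TTA-GT: Time-to-accuracy oriented adaptive first/second-order gradient tracking for decentralized training, 2026. Under review at ICLR 2027.

Xiaokai Chen, Tianyu Cao, and Gesualdo Scutari. Enhancing convergence of decentralized gradient tracking under the KL property, 2024. arXiv:2412.09556.

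Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Guannan Qu and Na Li. Harnessing smoothness to accelerate distributed optimization. *IEEE Transactions on Control of Network Systems*, 5(3):1245–1260, 2018.

Ying Sun, Amir Daneshmand, and Gesualdo Scutari. Distributed optimization based on gradient-tracking revisited: Enhancing convergence rate via surrogation, 2019. arXiv:1905.02637.

Hao Wu and Liping Wang. A unified algorithm for nonconvex decentralized nonlinear optimization, 2025. arXiv:2511.19182.

Jiaojiao Zhang, Huikang Liu, Anthony Man-Cho So, and Qing Ling. Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I, 2022. arXiv:2201.07699.

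## A EXPLICIT PARAMETER CONDITIONS

Let $\Delta=\frac{1-\sigma^2}2$, $\kappa_\sigma=\frac{1+\sigma^2}{1-\sigma^2}$ and $\alpha=\frac{m\theta_-}8$. In our notation, conditions (20)–(22) of the source paper read

$$b\ge\frac{4\sigma^2}\Delta\Big(\frac\tau2+\frac{\theta_-}4+\frac{3L_F\theta_+^2}2\Big),\qquad a\ge\frac{4\ell^2}\Delta\Big(2\tau+\frac{\theta_-}4+\frac{3L_F\theta_+^2}2+3b\kappa_\sigma(1+\sigma+\theta_+\ell)^2\Big),\tag{S1}$$

$$\theta_+\ell\le1,\qquad3L_F\theta_+^2\le\frac{\theta_-}{16},\qquad\alpha\le\frac\Delta4,\qquad3\kappa_\sigma\ell^2\theta_+^2\le\frac\Delta4,\tag{S2}$$

$$6\kappa_\sigma L_F\theta_+^2(a+\ell^2b)\le\frac\alpha2,\qquad3a\kappa_\sigma\sigma^2\theta_+^2\le\frac{b\Delta}4.\tag{S3}$$

We need only (S1) and the first inequality of (S3). Dropping nonnegative terms from the former and rearranging the latter gives

$$b\ge\frac{2\tau\sigma^2}\Delta,\qquad a\ge\frac{8\tau\ell^2}\Delta+\frac{12\kappa_\sigma}\Delta(1+\sigma)^2\ell^2b,\qquad96\kappa_\sigma\tau(a+\ell^2b)\le\frac m{L_F}\le1.\tag{8}$$

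Since $\Delta\le\delta$ and $\kappa_\sigma\ge1/(2\delta)$, it follows that

$$2\tau\ell^2\le\delta a\quad\text{and}\quad2\tau\sigma^2\le\delta b,\tag{C1}$$

$$4(1+\sigma)^2\ell^2b\le\delta^2a,\tag{C2}$$

$$16\tau(a+\ell^2b)\le\delta.\tag{C3}$$

Conditions (C1) and (C3) give $2\tau^2\ell^2\le\delta\tau a\le\delta^2/16$. Hence

$$m\theta_-\le\ell\tau\le\delta/4\le1/4,\tag{9}$$

and in particular $\rho\in(0,1)$.

## B PROOF OF THEOREM 1

Fix a round, drop its index, and write $E=E(x,s)$ and $E_+=E(x^+,s^+)$.

### B.1 Gradient Error

Taking means in (1) gives $\bar x^+=\bar x-\bar d$ and, by induction, $\bar s=\overline{g(x)}$. Also $\nabla F(\bar x)=\overline{g(\bar x)}$. So the error $e=\tilde s-\nabla F(\bar x)$ has mean $\overline{g(x)-g(\bar x)}$ and deviation $\mathcal W\hat s$. By (C1),

$$\tau\|e\|^2\le\tau\ell^2\|\hat x\|^2+\tau\sigma^2\|\hat s\|^2\le\tfrac\delta2E^2.\tag{10}$$

### B.2 Descent

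Since $\nabla F(\bar x)$ is the same at every node, $\langle\nabla F(\bar x),\bar d\rangle=\langle\tilde s-e,d\rangle=P-\langle e,d\rangle$. Apply (3), with $\|\bar d\|\le\|d\|$ and $\langle e,d\rangle\le\frac\tau2\|e\|^2+\frac1{2\tau}\|d\|^2$. Then use (5), (9) and (10):

$$A_+\le A-P+\frac\tau2\|e\|^2+\frac{1+\ell\tau}{2\tau}\|d\|^2\le A-\tfrac38P+\tfrac\delta4E^2.\tag{11}$$

### B.3 Disagreement

Apply the triangle inequality to (2), using $\|\hat u\|\le\|u\|$ and $\|\mathcal Wx-x\|=\|\mathcal W\hat x-\hat x\|\le(1+\sigma)\|\hat x\|$:

$$E_+\le\sigma E+\sqrt b\,\ell(1+\sigma)\|\hat x\|+\sqrt{a+\ell^2b}\,\|d\|.$$

The middle term is at most $\frac\delta2E$ by (C2). The last is at most $\frac14\sqrt{\delta P}$ by (5) and (C3). Thus $E_+\le(1-\frac\delta2)E+\frac\delta2\sqrt{P/(4\delta)}$, and convexity of the square gives

$$E_+^2\le\big(1-\tfrac\delta2\big)E^2+\tfrac18P.\tag{12}$$

### B.4 Contraction

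Adding (11) and (12) gives

$$V_+\le V-\tfrac14\big(P+\delta E^2\big).\tag{13}$$

By (4), $mA\le\frac12\|\tilde s-e\|^2\le\|\tilde s\|^2+\|e\|^2$. Therefore, by $\theta_-\le\tau$, (5), (9) and (10),

$$m\theta_-V\le\theta_-\|\tilde s\|^2+\tau\|e\|^2+m\theta_-E^2\le P+\delta E^2.$$

Substituting this into (13) gives $V_+\le(1-m\theta_-/4)V$. Since $1-m\theta_-/4\le\rho^2$, this proves (6), and so $V_t\le\rho^{2t}V_0$. Finally, (3) with $y=x^\star$ gives

$$\|x-x^\star\|^2=\|\bar x-x^\star\|^2+\|\hat x\|^2\le\tfrac2mA+\tfrac1aE^2,$$

which proves (7). $\square$

## C PROOF OF COROLLARY 1

The stated weights satisfy (C1) because $\delta,\sigma\le1$. They satisfy (C2) because $\delta^2a=16\ell^2b$. For (C3),

$$16\tau(a+\ell^2b)\le\frac{544\,\ell^2\tau^2}{\delta^3}\le\frac{544}{576}\,\delta\le\delta.$$

Theorem 1 now applies. $\square$
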